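# Sharp Conditions for the Linearization of Penalized Likelihood Estimators in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Cox and O'Sullivan approximated a penalized likelihood estimator by one Newton step from the minimizer of the expected criterion. We determine how small the smoothing parameter $\lambda$ can be for this to work. The data are i.i.d., the loss is smooth and convex with exponential moments, and the true function is bounded but need not be smooth. The penalty is a quadratic differential form of integer order $m>d/2$ on a bounded Lipschitz domain in $\mathbb R^d$.

For small $\lambda$ with $N=n\lambda^{d/2m}\ge1$, the remainder is $O_p(1/N)$ in $L_2$, with corresponding bounds in Sobolev norms. For the usual $m$-th derivative penalty and $\lambda\to0$ we also prove converses. In log density estimation, log hazard estimation and nondegenerate random design regression, the linearization is valid in $L_2$ if and only if $N\to\infty$. For log densities and log hazards it is valid in the supremum norm if and only if $N/\log(1/\lambda)\to\infty$, and the remainder bounds in these two norms have the exact order.

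*Key words and phrases.* Linearization, Bahadur representation, penalized likelihood, weighted energy estimates, rates of convergence.

## 1. Introduction

### 1.1. Motivation

A penalized likelihood estimator is defined implicitly, and its sampling behavior is usually studied by replacing it with a sum of independent terms. Cox and O'Sullivan [4, Theorems 2.1 and 2.2] justified this replacement for log densities, log hazards and generalized regression functions. For a penalty of order $m$, put

$$h=\lambda^{1/2m},\qquad N=nh^d .$$

Thus $h$ is the equivalent bandwidth, and $N$ is the order of the number of observations within one bandwidth of a point.

The theorems in [4] assume $m>3d/2$, a true function in $W_2^s$ with $s>3d/2$, and slightly more than $nh^{6d}\to\infty$. In regression they reach the optimal $\lambda$ only when $s>5d/2$. The authors conjectured that the smoothness requirement could be much reduced, and they left open whether the regression result is uniform in $\lambda$.

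Later linearization theorems stop at or before $nh^{2d}\to\infty$, for a simple reason. The linear term has $L_2$ norm of order $N^{-1/2}$. Taylor's formula calls for a uniform bound, and Sobolev's inequality supplies one at the cost of a factor $h^{-d/2}$. Even the best possible uniform bound would cost a logarithm. We show that neither loss is necessary.

### 1.2. The Penalized Likelihood Method

Let $Z_1,\dots,Z_n$ be i.i.d. To each possible observation $z$ attach a finite measure $\mu_z$ on a domain $\mathcal X\subset\mathbb R^d$. Put $Q_n=n^{-1}\sum_i\delta_{Z_i}\otimes\mu_{Z_i}$ and $Q=EQ_n$. The estimator $\hat\theta_{n\lambda}$ is a minimizer, over functions $\theta:\mathcal X\to\mathbb R^q$, of

$$l_{n\lambda}(\theta)=\int\rho(z,x,\theta(x))\,dQ_n+\frac\lambda2J(\theta). \tag{1.1}$$

This form includes the three measurement models of [4].

**(a) Density estimation.** Here $Z=X$ has density $e^{\theta_0}$ on $\mathcal X$. The likelihood term is that of Silverman [19], namely $\int e^\theta dx-n^{-1}\sum\theta(X_i)$.

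**(b) Hazard estimation.** Here $\mathcal X=(0,1)$, and a lifetime with hazard $e^{\theta_0}$ is independently right censored. In $Z=(X,Y)$, $X$ is the observed time and $Y$ indicates an observed failure before time 1. We assume that $S(x)=P(X>x)$ is bounded away from zero on $\mathcal X$. With $S_n$ the empirical version of $S$ and $P_n=n^{-1}\sum Y_i\delta_{X_i}$, the likelihood term is

$$\int e^\theta S_n\,dx-\int\theta\,dP_n .$$

It arises from $\mu_z=1\{x<X\}dx+Y\delta_X$, with $\rho=-t$ at the atom and $\rho=e^t$ elsewhere. Model (a) has the same form, with $S_n=S=1$, $Y_i=1$ and $\mu_z=dx+\delta_X$.

**(c) Regression.** Here $Z=(X,Y)$ and $\mu_z=\delta_X$. We assume that the density of $X$ is bounded away from zero and infinity. We also assume that the covariance of $\partial\rho(Z,X,t)/\partial t$ given $X$ is uniformly positive definite for $t$ in bounded sets.

The usual penalty is

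$$J(\theta)=\sum_{|\alpha|=m}c_\alpha\int_{\mathcal X}|D^\alpha\theta|^2dx,\qquad c_\alpha>0. \tag{1.2}$$

### 1.3. Main Asymptotic Results

Let $\theta_\lambda$ minimize $El_{n\lambda}$, and let $G$ be the Hessian of $El_{n\lambda}$ at that point. The linearized estimate of [4] is

$$\bar\theta_{n\lambda}=\theta_\lambda-G^{-1}Dl_{n\lambda}(\theta_\lambda).$$

We write

$$u=\hat\theta_{n\lambda}-\theta_\lambda,\qquad \bar u=\bar\theta_{n\lambda}-\theta_\lambda,\qquad r=\hat\theta_{n\lambda}-\bar\theta_{n\lambda}.$$

The linearization is called *valid* in a norm if the ratio of the norms of $r$ and $\bar u$ tends to zero in probability.

Theorem 2.1 bounds $r$ for a smooth convex loss with exponential moments, any integer $m>d/2$ and any bounded $\theta_0$. It covers the Sobolev scale of [4] over the whole range $0\le b<2-d/2m$, and it gives uniformity in $\lambda$.

Theorem 2.2 concerns the penalty (1.2) with $\lambda\to0$. In models (a)–(c), validity in $L_2$ is equivalent to $N\to\infty$. In models (a) and (b), validity in the supremum norm is equivalent to $N/\log(1/\lambda)\to\infty$. Between these thresholds the estimator is asymptotically linear in $L_2$, although $r$ does not tend uniformly to zero.

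The optimal $\lambda$ is now covered for every positive degree of smoothness (Corollary 2.3). For convex losses and random designs this confirms the conjecture in [4].

### 1.4. Some Comments

The closest result we know is the functional Bahadur representation of Shang and Cheng [18, Theorem 3.4]. It treats regression with $d=1$, a concave log likelihood, exponential moments and a true function in $W_2^m$. It expands about $\theta_0$ and requires $nh^2\to\infty$. Its remainder bound exceeds $1/(nh)$ by a factor of at least $h^{-1/2}$. As noted in [18], the published version [5] of [4] needs a stronger condition on $h$. Spokoiny [20] gives finite sample expansions for general penalized likelihoods, under smoothness conditions imposed on a whole ball in the information norm.

Rates of convergence, as distinct from linearization, have been obtained by other methods in [9, 11, 12, 15], and we regard Corollary 2.3 as a by-product. Uniform bounds for least squares smoothers appear in [7, 10, 16]. A uniform remainder of order $\log n/(nh^d)$ is familiar for kernel smoothers (see [13]), where the estimate at a point solves a finite dimensional problem.

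Two tools are borrowed from the theory of elliptic equations. One is the exponentially weighted energy estimate, for which see Davies [6]. The other is iteration from large scales down to a random minimal radius, which comes from homogenization [3, 2, 8]. They are joined here by a convexity argument: a large deviation of the estimator can be treated as a linear problem with a larger bandwidth.

For the log density and log hazard estimators with penalty (1.2), our hypotheses are weaker than those of [4]. In other respects [4] is more general. It permits deterministic designs, nonlocal penalties and fewer moments, and it needs convexity only of the expected loss. We do not treat those cases.

## 2. Results for Generalized Smoothing in Sobolev Spaces

### 2.1. Assumptions

The $L_2(\mathcal X)$ norm is written $\|\cdot\|$. A dot denotes differentiation in $t$, and $\psi=\dot\rho$.

**Assumption A.** $\mathcal X$ is a bounded Lipschitz domain, $m>d/2$ is an integer, and $\Theta=W_2^m(\mathcal X;\mathbb R^q)$.

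**Assumption B.** $J(v)=J(v,v)$, where

$$J(v,w)=\sum_{|\alpha|,|\gamma|\le m}\int(D^\alpha v)'a_{\alpha\gamma}D^\gamma w\,dx$$

is a symmetric nonnegative form with bounded measurable coefficients. Moreover $J(v)+\|v\|^2\ge c\|v\|^2_{W_2^m}$.

**Assumption C.**

(i) The masses $\mu_z(\mathcal X)$ are bounded, and $Q(dz,dx)=Q_x(dz)\,dx$. For a function $g$ of $(z,x,t)$ or $(z,x)$, $\bar g$ denotes its integral against $Q_x$.

(ii) $\rho$ is convex and three times continuously differentiable in $t$. For each $T$, the norms of $\psi,\dot\psi,\ddot\psi$ on $|t|\le T$ are at most $B_T(z,x)$, where $\sup_x\int\exp(B_T/K_T)\,dQ_x<\infty$ for some constant $K_T$.

(iii) For each $T$, $\dot{\bar\psi}(x,t)\ge c_TI$ for all $x$ and $|t|\le T$, with $c_T>0$.

(iv) There is a bounded measurable $\theta_0$ with $\bar\psi(x,\theta_0(x))=0$.

We subtract $\rho(z,x,0)$ from $\rho$, which does not affect the estimator.

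*Remarks.* The penalty (1.2) satisfies Assumption B. In models (a) and (b), $\bar\psi(x,t)=S(x)(e^t-e^{\theta_0(x)})$, so Assumption C says only that $\theta_0$ is bounded. In model (c), it covers logistic, multinomial and Poisson likelihoods with bounded $\theta_0$, and least squares with bounded $\theta_0$ and uniformly sub-exponential errors.

### 2.2. Derivatives and Norms

Let $W$ be the self-adjoint operator on $L_2$ associated with $J$. For $0\le b\le2$, let $\Theta_b$ be the space with norm

$$\|v\|_b=\|(I+W)^{b/2}v\| .$$

For $b\le1$ this is $W_2^{bm}$. These norms are equivalent to the penalty-information norms of [4], since they are so at $b=0$ and $b=2$ and both scales interpolate.

Put $\psi_\lambda(z,x)=\psi(z,x,\theta_\lambda(x))$, and define $\dot\psi_\lambda$ likewise. Then

$$G=U+\lambda W,\qquad U(x)=\dot{\bar\psi}(x,\theta_\lambda(x)).$$

We identify $G$ with its bilinear form. It maps $\Theta$ onto its dual, which contains the finite measures.

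### 2.3. Asymptotic Notation

The positive constants $c$ and $K$ may change at each appearance. They may depend on the model and on $b$, but not on $n$, $\lambda$, or the points and scales introduced below. We write $f\asymp g$ for $cg\le f\le Kg$, and put $\ell=\log(1/\lambda)$. If the minimizer is not unique, all statements apply to every measurable choice.

### 2.4. Summary of Asymptotic Results

**Theorem 2.1.** *Suppose Assumptions A, B and C hold, and let $0\le b<2-d/2m$. There are constants $\lambda_0,K_0>0$ and events $\Omega_n$, with $P(\Omega_n^c)\le Ke^{-cn}$, for which the following hold.*

*(i) On $\Omega_n$ a minimizer exists for every $\lambda\le\lambda_0$ with $N\ge1$. For such $\lambda$ and every $k\ge1$,*

$$E\,1_{\Omega_n}\|r\|_b^2\le K\lambda^{-b}N^{-2},\qquad \sup_xE\,1_{\Omega_n}|r(x)|^k\le K_kN^{-k}.$$

*(ii) If $N_n=n\lambda_n^{d/2m}\ge1$, then*

$$\sup_{\lambda_n\le\lambda\le\lambda_0}\frac{\|r\|_b^2}{n^{-1}\lambda^{-(b+d/2m)}}=O_p(1/N_n).$$

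*(iii) If $\lambda\le\lambda_0$ and $N\ge K_0\ell$, then with probability at least $1-K\lambda$,*

$$\|\bar u\|_{\sup}\le K(\ell/N)^{1/2},\qquad \|r\|_{\sup}\le K\ell/N .$$

**Proof.** Consider the intervals $[2^{-j-1}\lambda_0,2^{-j}\lambda_0]$ that contain some $\lambda$ with $N\ge1$. There are $O(\log n)$ of them. Apply Corollary 4.4 to each, and let $\Omega_n$ be the intersection of the events $\Omega$ found there. This gives (i) and (iii). On one interval, the supremum in (ii) times $1_{\Omega_n}$ has expectation at most $K/N$. These bounds form a geometric series with sum at most $K/N_n$. ∎

The denominator in (ii) is the order of $\|\bar u\|_b^2$ in models (a)–(c), by Theorem A2.2. Part (ii) allows $\lambda$ to be chosen from the data.

**Theorem 2.2.** *Suppose Assumptions A and C hold in one of the models (a)–(c), the penalty is (1.2), and $\lambda=\lambda_n\to0$.*

*(i) The linearization is valid in $L_2$ if and only if $N\to\infty$. This condition is sufficient in every norm $\|\cdot\|_b$ with $0\le b<2-d/2m$. In model (c) it is also necessary in each of these norms.*

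*(ii) In models (a) and (b), the linearization is valid in the supremum norm if and only if $N/\ell\to\infty$.*

*(iii) In models (a) and (b), $\|r\|$ is of exact order $1/N$ in probability when $N\to\infty$, and $\|r\|_{\sup}$ is of exact order $\ell/N$ in probability when $N/\ell\to\infty$.*

**Proof.** Minimizers exist with probability tending to one, by Theorem 3.2 and Lemma A2.1. By Theorem A2.2, $\|\bar u\|_b^2\asymp\lambda^{-b}/N$ with probability tending to one. Sufficiency in (i) therefore follows from Theorem 2.1(i). For necessity, apply Theorem 5.1(ii) or Theorem 5.2 along a subsequence on which $N$ is bounded.

Theorems 2.1 and 5.1(i) give (iii) and the sufficiency in (ii). Necessity in (ii) follows from Theorem 5.1(iii), along a subsequence on which $N/\ell$ is bounded. ∎

**Corollary 2.3.** *Suppose Assumptions A, B and C hold and $\theta_0\in\Theta_p$ with $0<p\le2$. Let $0\le b\le p$ and $b<2-d/2m$. If $\lambda\le\lambda_0$ and $N\ge1$, then*

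$$\|\hat\theta_{n\lambda}-\theta_0\|_b^2=O_p\big(\lambda^{p-b}+n^{-1}\lambda^{-(b+d/2m)}\big).$$

**Proof.** Combine Theorems 2.1, 4.1 and A2.2. ∎

The two terms balance at $\lambda=n^{-2m/(2mp+d)}$, which gives the rate $n^{-2m(p-b)/(2mp+d)}$. For this choice $N=n^{2mp/(2mp+d)}\to\infty$. Thus, in the present setting, the requirement $mp>5d/2$ of [4] becomes $p>0$.

## 3. Existence and Boundedness of Minimizers

Assumptions A, B and C are in force from now on. We use the scaled norms $|\cdot|_R$, the dual norms $|\cdot|_R^*$ and the weights $\omega_{x,R}$ of Appendix A1.

**Lemma 3.1.** *For $0<\lambda\le1$, $El_{n\lambda}$ has a unique minimizer $\theta_\lambda$, and $\|\theta_\lambda\|_{\sup}\le K$. In particular $cI\le U\le KI$.*

**Proof.** Convexity, C(iii) and C(iv) give

$$\bar\psi(x,t)'t\ge\bar\rho(x,t)\ge c|t|-K .$$

Also $\|v\|_{W_2^m}\le K(\int|v|+J(v)^{1/2})$, by Assumption B and compactness of the imbedding of $\Theta$ in $L_2$. So $El_{n\lambda}$ is coercive. It is continuous and strictly convex, and hence has a unique minimizer $\theta$.

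Let $M=\|\theta\|_{\sup}>0$ be attained at $x\in\bar{\mathcal X}$. Then $\bar\psi(\cdot,\theta)'\theta\ge c|\theta|^2/M-K$. Define $R$ by $\lambda R^{-2m}=\epsilon/M$, where $\epsilon=c/K_1$ and $K_1$ is the constant of Lemma A1.1.

If $R<1$, test the Euler equation with $\omega^2\theta$, where $\omega=\omega_{x,R}$. Lemma A1.1 gives

$$c_1\epsilon M^{-1}R^d|\omega\theta|_R^2\le K\int\omega^2\le KR^d .$$

If $R\ge1$, then $\lambda\ge\epsilon/M$, and testing with $\theta$ gives $M^{-1}|\theta|_1^2\le K$. In either case (A1.1) yields $M^2\le KM$. ∎

Let $B=B_T$ with $T=1+\sup_\lambda\|\theta_\lambda\|_{\sup}$. The sampling error enters only through the vector of signed measures

$$\Delta_\lambda(v)=\int(\psi_\lambda,\dot\psi_\lambda,B)\,v(x)\,d(Q_n-Q).$$

Its first block, $\Delta^1$, equals $Dl_{n\lambda}(\theta_\lambda)$. Fix an interval $\mathcal I=[\lambda_1/2,\lambda_1]$ with $\lambda_1\le1$, and put

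$$\xi(x,R)=\sup_{\lambda\in\mathcal I}|\omega_{x,R}\Delta_\lambda|_R^* .$$

For $R=1$ this does not depend on $x$, and we write $\xi(1)$.

For $v\in\Theta$, let

$$e_v=\{\psi(z,x,\theta_\lambda+v)-\psi_\lambda\}'v ,$$

which is nonnegative by convexity. Choose $\delta\in(0,1]$ and $c_0>0$ so that $U-\delta\bar BI\ge c_0I$ for all $\lambda\le1$. By convexity, $e_v\ge\{\psi(z,x,\theta_\lambda+\tau v)-\psi_\lambda\}'v$ for $0\le\tau\le1$. Taylor's formula then gives the pointwise bound

$$e_v\ge\tau\,v'(\dot\psi_\lambda-\delta BI)v\qquad\text{if }0\le\tau\le1\text{ and }\tau|v|\le\delta. \tag{3.1}$$

**Theorem 3.2.** *There are constants $\epsilon_0,K_2$ such that, if $\xi(1)\le\epsilon_0$, then $l_{n\lambda}$ has a minimizer for every $\lambda\in\mathcal I$, and every minimizer satisfies $\lambda|u|_1\le K_2\xi(1)$.*

**Proof.** The radial derivative of the criterion is

$$\Phi(v)=Dl_{n\lambda}(\theta_\lambda+v)v=\lambda J(v)+\int e_v\,dQ_n+\Delta^1(v).$$

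If $\lambda|v|_1\le\kappa$ for a small constant $\kappa$, then (3.1) applies with $\tau=\lambda$. By (A1.1),

$$\int e_v\,dQ_n\ge\lambda\{c_0\|v\|^2-K\xi(1)|v|_1^2\}.$$

For small $\epsilon_0$ it follows that $\Phi(v)\ge c\lambda|v|_1^2-K\xi(1)|v|_1$. Hence $\Phi>0$ on a nonempty shell $K_2\xi(1)<\lambda|v|_1\le\kappa$.

By convexity, $l_{n\lambda}$ is strictly increasing along every ray from $\theta_\lambda$ outside the inner ball. Being convex and continuous, it attains its minimum on that ball. ∎

## 4. Linearization of the Penalized Likelihood Equations

### The Continuous Problem

**Theorem 4.1.** *If $\theta_0\in\Theta_p$, $0\le b\le p\le2$ and $\lambda\le1$, then $\|\theta_\lambda-\theta_0\|_b\le K\lambda^{(p-b)/2}\|\theta_0\|_p$.*

**Proof.** Put $\tilde U=\int_0^1\dot{\bar\psi}(\cdot,\theta_0+s(\theta_\lambda-\theta_0))\,ds$. By Lemma 3.1, $cI\le\tilde U\le KI$. The Euler equation reads $\lambda W\theta_\lambda+\tilde U(\theta_\lambda-\theta_0)=0$. Therefore $\theta_0-\theta_\lambda=\mathcal T\theta_0$, where

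$$\mathcal T=I-(\tilde U+\lambda W)^{-1}\tilde U .$$

This operator is bounded on $L_2$, uniformly in $\lambda$. For $v\in\Theta_2$ we have $(\tilde U+\lambda W)\mathcal Tv=\lambda Wv$. So $\|\mathcal Tv\|\le K\lambda\|Wv\|$, and then $\|W\mathcal Tv\|\le K\|Wv\|$. Interpolating among these three bounds gives the result. ∎

### Discrete Linearization

The bound in Theorem 3.2 is very weak for small $\lambda$. We improve it near each point $x$ by descending through the dyadic scales $R=1,\frac12,\frac14,\dots$. Put

$$\sigma=(h/R)^{2m},\qquad \mathcal E(R)=\sigma\,|\omega_{x,R}u|_R .$$

Theorem 3.2 says that $\mathcal E(1)\le K_2\xi(1)$.

Subtracting the two Euler equations gives, for $w\in\Theta$,

$$\lambda J(u,w)+\int\{\psi(z,\cdot,\theta_\lambda+u)-\psi_\lambda\}'w\,dQ_n=-\Delta^1(w)=G(\bar u,w). \tag{4.1}$$

Write $\omega=\omega_{x,R}$, $v=\omega u$ and $\xi=\xi(x,R)$. Taking $w=\omega^2u$ and applying Lemma A1.1, we obtain for every $R\le1$

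$$\sigma\{c_1|v|_R^2-K_1R^{-d}\|v\|^2\}+R^{-d}\int\omega^2e_u\,dQ_n\le K\xi|v|_R. \tag{4.2}$$

**Lemma 4.2.** *There are constants $L,\kappa,\epsilon_0,K_2>0$ with the following property. If $\lambda\in\mathcal I$, $Lh\le R\le\frac12$, $\xi(x,R)\le\epsilon_0$ and $\mathcal E(2R)\le\kappa$, then*

$$\mathcal E(R)\le\tfrac12\mathcal E(2R)+K_2\,\xi(x,R).$$

**Proof.** Let $A$ be a large constant, chosen below, and let $L\ge A^{1/2m}$. Then $A\sigma\le1$. Since $\omega\le\omega_{x,2R}$, (A1.1) gives $\sigma\|v\|_{\sup}\le K\mathcal E(2R)$. So $A\sigma\|v\|_{\sup}\le\delta$ if $\kappa$ is small.

We may therefore use (3.1) with the function $\tau=A\sigma\omega$. The sampling error in the resulting quadratic form is $\omega\Delta_\lambda$ applied to products of components of $v$. Hence, by (A1.1),

$$R^{-d}\int\omega^2e_u\,dQ_n\ge A\sigma\Big\{c_0R^{-d}\int\omega^3|u|^2dx-K\xi|v|_R^2\Big\}.$$

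Next, by the inequality of the arithmetic and geometric means and $\omega\le\omega_{x,2R}^2$,

$$K_1\omega^2\le c_0A\omega^3+\frac{K_1^2}{4c_0A}\,\omega_{x,2R}^2 .$$

Insert these two bounds in (4.2) and divide by $\sigma$:

$$(c_1-KA\xi)|v|_R^2\le KA^{-1}|\omega_{x,2R}u|_{2R}^2+K\sigma^{-1}\xi|v|_R .$$

The constants $K$ here do not depend on $A$. If $KA\epsilon_0\le c_1/2$, solving the quadratic inequality gives

$$\mathcal E(R)\le KA^{-1/2}\mathcal E(2R)+K\xi .$$

Choose $A$ so that $KA^{-1/2}\le\frac12$, and then choose $L$, $\kappa$ and $\epsilon_0$. ∎

We may use the same $K_2$ and $\epsilon_0$ in Theorem 3.2 and Lemma 4.2, with $2K_2\epsilon_0\le\kappa$ and $\epsilon_0\le1$. Enlarge $L$ so that Lemma A1.3 holds. Let $R_0$ be the smallest dyadic number with $R_0\ge L\lambda_1^{1/2m}$. Take $\lambda_0$ so small that $R_0\le\frac12$ whenever $\lambda_1\le\lambda_0$. Then $R_0\asymp h$ on $\mathcal I$.

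On the event $\Omega=\{\xi(1)\le\epsilon_0\}$, let $R(x)$ be the smallest dyadic $R\ge R_0$ such that $\xi(x,R')\le\epsilon_0$ for all dyadic $R'\in[R,1]$. Put

$$\xi^*(x)=\max_{R_0\le R\le1,\ R\text{ dyadic}}\xi(x,R),\qquad V(x)=\{R(x)/R_0\}^{2m+d/2}\,\xi^*(x).$$

The next theorem is deterministic. It does not require $u$ to be small, even near $x$.

**Theorem 4.3.** *Let $\lambda_1\le\lambda_0$. On $\Omega$, for every $\lambda\in\mathcal I$ and every $x$,*

$$|\omega_{x,R_0}^3Gr|_{R_0}^*\le K\{1+\xi^*(x)\}V(x)^2 .$$

**Proof.** Start from Theorem 3.2 and apply Lemma 4.2 repeatedly. By induction, for dyadic $R\ge R(x)$,

$$\mathcal E(R)\le2K_2\max_{R'\ge R}\xi(x,R')\le\kappa .$$

At $R=R(x)$, this and (4.2) give

$$|\omega_{x,R}u|_R\le K\sigma^{-1}\xi^*,\qquad R^{-d}\int\omega_{x,R}^2e_u\,dQ_n\le K\sigma^{-1}\xi^{*2}.$$

Now let $\omega=\omega_{x,R_0}$. The ratio $\omega/\omega_{x,R}$ is at most one and is a multiplier at scale $R_0$. Also $|\cdot|_{R_0}\le(R/R_0)^{d/2}|\cdot|_R$. Hence

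$$|\omega u|_{R_0}\le KV,\qquad R_0^{-d}\int\omega^2e_u\,dQ_n\le KV^2. \tag{4.3}$$

By (4.1),

$$-G(r,w)=\int w'\dot\psi_\lambda u\,d(Q_n-Q)+\int w'\Psi\,dQ_n, \tag{4.4}$$

where $\Psi=\psi(z,\cdot,\theta_\lambda+u)-\psi_\lambda-\dot\psi_\lambda u$. We claim that

$$|\Psi|\le e_u+3B|u|^2. \tag{4.5}$$

For $|u|\le1$ this is Taylor's formula. For $|u|>1$, put $g=\psi(z,\cdot,\theta_\lambda+u)-\psi_\lambda$ and let $y$ be a unit vector with $g'y=|g|$. Monotonicity of $\psi$ gives

$$g'(u-y)\ge\{\psi(z,\cdot,\theta_\lambda+y)-\psi_\lambda\}'(u-y)\ge-2B|u| .$$

Thus $|g|\le e_u+2B|u|$, and (4.5) follows.

Replace $w$ by $\omega^3w$ in (4.4). The first term is $\omega\Delta_\lambda$ applied to products of components of $\omega u$ and $\omega w$. By (A1.3) and (4.3), its dual norm is at most $K\xi^*V\le KV^2$.

The second term is a measure, and its dual norm is at most $KR_0^{-d}\int\omega^3|\Psi|\,dQ_n$. Using the last block of $\Delta_\lambda$,

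$$R_0^{-d}\int\omega^3B|u|^2dQ_n\le K(1+\xi^*)|\omega u|_{R_0}^2 .$$

Together with (4.3) and (4.5), this proves the theorem. ∎

**Corollary 4.4.** *Let $\lambda_1\le\lambda_0$, and evaluate $N$ and $\ell$ at $\lambda_1$. If $N\ge1$, then $P(\Omega^c)\le Ke^{-cn}$ and*

$$E\,1_\Omega\sup_{\mathcal I}\|r\|_b^2\le K\lambda_1^{-b}N^{-2},\qquad \sup_xE\,1_\Omega\sup_{\mathcal I}|r(x)|^k\le K_kN^{-k}.$$

*If $N\ge K_0\ell$ with $K_0$ large, then with probability at least $1-K\lambda_1$, $\|\bar u\|_{\sup}^2+\|r\|_{\sup}\le K\ell/N$ throughout $\mathcal I$.*

**Proof.** Lemma A2.1 gives the bound on $P(\Omega^c)$. It also bounds the $L_k(P)$ norm of $\xi(x,R)$ by $K_k(nR^d)^{-1/2}$ for $R\ge R_0$. Summing over dyadic $R$, the $L_k(P)$ norm of $\xi^*(x)$ is at most $K_kN^{-1/2}$. Further, for dyadic $R\ge R_0$,

$$P\{\Omega,\ R(x)>R\}\le\sum_{R'\ge R}P\{\xi(x,R')>\epsilon_0\}\le K\exp\{-cN(R/R_0)^d\}.$$

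So $1_\Omega R(x)/R_0$ has bounded moments of every order. Hölder's inequality gives

$$E\,1_\Omega\{(1+\xi^*)V^2\}^k\le K_kN^{-k}.$$

By Theorem 4.3 and Lemmas A1.3 and A1.2,

$$|r(x)|\le K\{1+\xi^*(x)\}V(x)^2,\qquad \|r\|_b^2\le K\lambda^{-b}\int_{\mathcal X}(1+\xi^*)^2V^4dx .$$

The moment bounds follow.

If $|x-x'|\le R$, then $\omega_{x,R}/\omega_{x',R}$ is a multiplier at scale $R$, so $\xi(x,R)\le K\xi(x',R)$. Take a union bound over $KR^{-d}$ points at each dyadic scale. For $t\le1$ this gives

$$P\{\sup_x\xi^*(x)>t\}\le KR_0^{-d}e^{-cNt^2}.$$

Choose $t=K(\ell/N)^{1/2}$ so that the right side is at most $K\lambda_1$. If $K_0$ is large, then $t\le\epsilon_0$. Outside the exceptional event we then have $R(x)=R_0$ and $V(x)\le t$ for all $x$, so $\|r\|_{\sup}\le Kt^2$. Lemma A1.3 applied to $G\bar u=-\Delta^1$ gives $\|\bar u\|_{\sup}\le Kt$. ∎

## 5. Application to Generalized Smoothing: Lower Bounds

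In this section the penalty is (1.2) and $\lambda\to0$. Choose disjoint cubes $C_1,\dots,C_\nu\subset\mathcal X$ of side $h$, with $\nu\asymp h^{-d}$. Let $C_j'$ be concentric with $C_j$ and of side $\epsilon h$, for a fixed $\epsilon\le\frac12$.

Let $\chi_j$ and $\phi_j$ be translated and dilated copies of two fixed smooth functions with values in $[0,1]$. They have compact support in $C_j$ and $C_j'$ respectively, and equal one on the concentric cubes of half the side. On such functions $W$ is a constant coefficient differential operator of order $2m$. Hence $G\chi_j$ and $G\phi_j$ are bounded functions supported in $C_j$ and $C_j'$, and the bound for $G\chi_j$ does not depend on $\epsilon$.

**Theorem 5.1.** *In models (a) and (b), each of the following holds with probability tending to one, for some $c>0$.*

*(i) If $N\to\infty$ and $t=\min(1,\ell/N)$, then $\|r\|\ge c/N$, $\|\bar u\|_{\sup}\ge ct^{1/2}$ and $\|r\|_{\sup}\ge ct$.*

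*(ii) If $N$ is bounded, then $\|r\|\ge cN^{-1/2}$.*

*(iii) If $N/\ell$ is bounded, then $\|r\|_{\sup}\ge c\|\bar u\|_{\sup}$.*

**Proof.** Take $\epsilon=\frac12$. Let $\bar P=EP_n$, which has density $Se^{\theta_0}$. Put $\eta=\|S_n-S\|_{\sup}$. Then $\eta^2=O_p(1/n)=o_p(\min(1,1/N))$. Equations (4.1) and (4.4) become

$$G\bar u=P_n-\bar P-e^{\theta_\lambda}(S_n-S),$$

$$-Gr=F:=e^{\theta_\lambda}\{(S_n-S)u+S_n(e^u-1-u)\}.$$

Let $H(s)=(1+s^2)^{1/2}-1$. This function is even, convex, Lipschitz and of order $\min(s^2,|s|)$. Since $e^s-1-s\ge cH(s)$, once $\eta$ is small we have

$$F+K\eta^2\ge cH(u). \tag{5.1}$$

*A local inequality.* Put $s_j=h^{-d}(P_n-\bar P)\phi_j$ and $r_j=h^{-d}\int_{C_j}|r|$. Testing the first equation with $\phi_j$ and the second with $\chi_j$ gives

$$|s_j|\le Kh^{-d}\int_{C_j'}|\bar u|+K\eta,\qquad h^{-d}\int_{C_j'}H(u)\le K(r_j+\eta^2).$$

Since $H(\bar u)\le H(u)+|r|$, Jensen's inequality yields

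$$|s_j|\le K(\|\bar u\|_{\sup}+\eta),\qquad H(s_j)\le K(r_j+\eta^2). \tag{5.2}$$

*The size of the $s_j$.* For $j\ne j'$, the variables $Y\phi_j(X)$ and $Y\phi_{j'}(X)$ are nonnegative with product zero. They are therefore negatively quadrant dependent, and this property passes to sums of independent pairs [14, Theorem 1]. So, for any level $s$, the number of indices with $s_j\ge s$ has variance at most its mean. If the mean tends to infinity, the number exceeds half its mean with probability tending to one.

Suppose $N\to\infty$. Let $k=1$ or $k=\lfloor c\min(N,\ell)\rfloor$, with $c$ small, and split the sample into $k$ nearly equal blocks. The variable $Y\phi_j(X)$ has variance of order $h^d$ and third absolute central moment $O(h^d)$. By the Berry–Esseen theorem, each centered block sum exceeds $c(N/k)^{1/2}$ with probability at least $\frac14$. Hence

$$P\{s_j\ge c(k/N)^{1/2}\}\ge4^{-k},\qquad \nu4^{-k}\to\infty .$$

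With $k=1$, (5.2) shows that a fixed fraction of the $r_j$ exceed $c/N$. This gives $\|r\|\ge c/N$. The larger value of $k$ and (5.2) give the other two bounds in (i).

Suppose $N$ is bounded. Then $P\{s_j\ge1/(2N)\}\ge cN$. Indeed, if $N$ is small, one observation with $Y\phi_j(X)=1$ suffices, and otherwise a bounded number of such observations suffices. Since $\nu N\asymp n$, at least $cn$ indices have $s_j\ge1/(2N)$. For these indices (5.2) gives $r_j\ge c/N$. Thus

$$\|r\|^2\ge h^d\sum_jr_j^2\ge c/N,$$

which is (ii). We also get $\|\bar u\|_{\sup}\ge c$ in this case.

*Proof of (iii).* By passing to subsequences and using the two cases above, $M=\|\bar u\|_{\sup}\ge c$ with probability tending to one. Let $M$ be attained at $x$, and put $\omega=\omega_{x,R_0}$.

We first prove the following. If $g\in\Theta$ and $Gg=\mu-f$, where $\mu$ is a finite nonnegative measure and $f$ is a bounded function, then

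$$\mu(\omega)\le Kh^d(\|g\|_{\sup}+\|f\|_{\sup}). \tag{5.3}$$

Let $M_g=\|g\|_{\sup}$, which we may assume is positive. Put $v=2M_g-g$, so that $M_g\le v\le3M_g$. As $J$ annihilates constants, Lemma A1.1 with $a=\frac12$ gives

$$\lambda J(g,\omega v)=-\lambda J(v,\omega v)\le Kh^dM_g^2 .$$

Therefore

$$M_g\,\mu(\omega)\le\mu(\omega v)=G(g,\omega v)+\int f\omega v\le Kh^dM_g(M_g+\|f\|_{\sup}),$$

which proves (5.3).

Apply (5.3) with $g=\bar u$ and $\mu=P_n$. By Lemma A1.3, $|\omega\bar u|_{R_0}\le K(1+M)\le KM$. Inequality (A1.2) then forces $\|\omega\bar u\|^2\ge ch^dM^2$. Since $H(s)\ge s^2/(2+M)$ for $|s|\le M$,

$$\int\omega H(\bar u)\ge ch^dM .$$

Now apply (5.3) with $g=-r$ and $\mu=(F+K\eta^2)\,dx$. By (5.1) and $H(\bar u)\le H(u)+|r|$,

$$\int\omega H(\bar u)\le Kh^d(\|r\|_{\sup}+\eta^2).$$

Comparing the last two displays proves (iii). ∎

In regression the obstruction is different. It comes from gaps in the design, and it is present even for least squares.

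**Theorem 5.2.** *In model (c), let $N$ be bounded and $0\le b<2-d/2m$. Then for some $c>0$,*

$$\liminf_{n\to\infty}P\{\|r\|_b^2\ge c\lambda^{-b}/N\}>0 .$$

**Proof.** Fix a unit vector $y\in\mathbb R^q$, and put

$$v_j=y\phi_j\Big/\int\phi_j,\qquad t_j=\int v_j'U\bar u,\qquad k_j=G^{-1}Uv_j .$$

Then $t_j=-\Delta^1(k_j)$. Let $1_j$ indicate that $C_j'$ contains no design point. When $1_j=1$, the equations defining the two estimates give $\lambda J(\hat\theta_{n\lambda},v_j)=0$ and $\lambda J(\bar\theta_{n\lambda},v_j)=-t_j$. Hence $\lambda J(r,v_j)=t_j$.

Put $\Pi=h^d\sum1_jt_j^2$ and $w=h^d\sum1_jt_jv_j$. Then $\|w\|^2+\lambda^2\|Ww\|^2\le K\Pi$, and so

$$\Pi=\lambda J(r,w)\le\lambda\|r\|_b\|w\|^{b/2}\|Ww\|^{1-b/2}\le K\lambda^{b/2}\|r\|_b\,\Pi^{1/2}.$$

It remains to show that $\Pi\ge c/N$ with probability bounded away from zero.

With constants that do not depend on $\epsilon$,

$$c\le\int y'Uv_j=G(k_j,y\chi_j)\le K\int_{C_j}|k_j| ,$$

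and $\|k_j\|_{\sup}\le Kh^{-d}$ by Lemma A1.3. For a small fixed $\epsilon$, the cube $C_j'$ therefore contributes at most half of the last integral. By the Cauchy–Schwarz inequality, $\int_{C_j\setminus C_j'}|k_j|^2\ge ch^{-d}$.

Given the design, $t_j$ has variance at least $cn^{-2}\sum_i|k_j(X_i)|^2$. As $N$ is bounded,

$$E\,1_jt_j^2\ge cn^{-1}(1-Kh^d)^{n-1}\int_{C_j\setminus C_j'}|k_j|^2\ge c/N .$$

Thus $E\Pi\ge c/N$. On the other hand $\Pi\le K\|\bar u\|^2$, so $E\Pi^2\le K/N^2$ by Theorem A2.2. The Paley–Zygmund inequality completes the proof. ∎

## A1. Scaled Hilbert Spaces and Weights

For $0<R\le1$, and for scalar, vector or matrix valued $v$, let

$$|v|_R^2=R^{-d}\sum_{|\alpha|\le m}R^{2|\alpha|}\|D^\alpha v\|^2 .$$

This is the squared $W_2^m$ norm of $v(R\,\cdot)$ on $R^{-1}\mathcal X$. All these domains satisfy the cone condition with one fixed cone. Sobolev's imbedding, the algebra property of $W_2^m$ for $m>d/2$, and the interpolation inequality for intermediate derivatives therefore hold with constants independent of $R$ [1, Theorems 4.12, 4.39 and 5.2]. With Assumption B, they give

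$$\|v\|_{\sup}\le K|v|_R,\qquad |vw|_R\le K|v|_R|w|_R,\qquad R^d|v|_R^2\asymp\|v\|^2+R^{2m}J(v), \tag{A1.1}$$

the last for $v\in\Theta$. Applying the first inequality at scale $\epsilon R$, with $\epsilon^m=R^{-d/2}\|v\|/|v|_R$, gives

$$\|v\|_{\sup}\le K(R^{-d/2}\|v\|)^{1-d/2m}\,|v|_R^{d/2m}. \tag{A1.2}$$

Given $b$, fix $\beta=\min(1,2-b)$, so that $\beta>d/2m$. Let $|\cdot|_{R,\beta}$ be the Hilbert norm that interpolates, with parameter $\beta$, between $R^{-d/2}\|\cdot\|$ and $|\cdot|_R$. Then

$$\|v\|_{\sup}\le K|v|_{R,\beta}\le K|v|_R,\qquad |vw|_{R,\beta}\le K|v|_R|w|_{R,\beta}. \tag{A1.3}$$

The product bound follows by interpolation in $w$. For the first bound, split $v$ spectrally into pieces on which the ratio of the two squared endpoint norms lies in $[2^j,2^{j+1})$. By (A1.2), the $j$-th piece has supremum at most $K2^{j(d/2m-\beta)/2}|v|_{R,\beta}$, and these bounds are summable.

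We call $\chi$ a *multiplier at scale $R$* if $|D^\alpha\chi|\le KR^{-|\alpha|}$ for $|\alpha|\le m$. Multiplication by such a function is bounded in all the norms above. With $\Lambda=I+\lambda W$, interpolation also gives

$$R^{d/2}|v|_{R,\beta}\asymp\|\Lambda^{\beta/2}v\|\qquad\text{when }R\asymp h .$$

For a linear functional $F$, define

$$|F|_R^*=R^{-d}\sup\{|F(v)|:|v|_{R,\beta}\le1\}.$$

If $F$ is a measure, this is at most $KR^{-d}$ times its total variation.

For $x\in\bar{\mathcal X}$ and $R<1$, define

$$\omega_{x,R}(y)=\exp\{1-(1+|y-x|^2/R^2)^{1/2}\},$$

and put $\omega_{x,1}\equiv1$. These weights increase with $R$, are at most one, and equal one at $x$. Convexity of $s\mapsto(1+s^2)^{1/2}$ gives $\omega_{x,R}\le\omega_{x,2R}^2$ for $R\le\frac12$. For $\omega=\omega_{x,R}$ and fixed real $a$, we have $|D^\alpha\omega^a|\le KR^{-|\alpha|}\omega^a$. For $a>0$ we have $\int_{\mathcal X}\omega^a\le KR^d$.

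**Lemma A1.1.** *There are constants $c_1,K_1$ such that, for $\omega=\omega_{x,R}$, $a\in\{\frac12,1,3\}$ and $v\in\Theta$,*

$$R^{2m}J(v,\omega^{2a}v)\ge c_1R^d|\omega^av|_R^2-K_1\|\omega^av\|^2 .$$

**Proof.** Put $w=\omega^av$, and let $w_j$ be the $L_2$ norm of its derivatives of order $j$. By Leibniz's rule,

$$R^{2m}|J(\omega^{-a}w,\omega^aw)-J(w)|\le K\sum_{j,k\le m,\ j+k<2m}R^{j+k}w_jw_k .$$

Each term has an index smaller than $m$. For $j<m$ and any $\epsilon>0$, the interpolation inequality gives $R^jw_j\le\epsilon R^{d/2}|w|_R+K_\epsilon\|w\|$. So the right side is at most an arbitrarily small multiple of $R^d|w|_R^2$, plus a multiple of $\|w\|^2$. Now use the last relation in (A1.1). ∎

The next two lemmas use the bounds on $U$ from Lemma 3.1, whose proof needed only the material above.

**Lemma A1.2.** *Let $R\asymp h$, $R<1$ and $a\in\{1,3\}$. Then*

$$\lambda^b\|G^{-1}F\|_b^2\le K\|\Lambda^{-\beta/2}F\|^2\le K\int_{\mathcal X}(|\omega_{x,R}^aF|_R^*)^2dx .$$

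**Proof.** Let $g=G^{-1}F$. The forms $G$ and $\Lambda$ are equivalent, so $\|g\|\le K\|\Lambda^{-1/2}F\|\le K\|\Lambda^{-\beta/2}F\|$. Since $\Lambda g=F+(I-U)g$, it follows that

$$\|\Lambda^{1-\beta/2}g\|\le K\|\Lambda^{-\beta/2}F\| .$$

The first inequality follows because $b\le2-\beta$ and $I+W\le\Lambda/\lambda$.

For the second, let $\pi(y)=R^{-d}\int_{\mathcal X}\omega_{x,R}(y)^{a+1}dx$. The cone condition gives $\pi\asymp1$ on $\mathcal X$, and $1/\pi$ is a multiplier at scale $R$. We have

$$F(v)=R^{-d}\int_{\mathcal X}(\omega_{x,R}^aF)(\omega_{x,R}v/\pi)\,dx .$$

Moreover

$$\int_{\mathcal X}|\omega_{x,R}v/\pi|_{R,\beta}^2\,dx\le KR^d|v|_{R,\beta}^2\le K\|\Lambda^{\beta/2}v\|^2 .$$

The first step here holds for the two endpoint norms by Leibniz's rule and Fubini's theorem, and hence for $\beta$ by interpolation. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma A1.3.** *There is a constant $L$ such that, for $Lh\le R<1$, $\omega=\omega_{x,R}$ and $a\in\{1,3\}$,*

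$$|\omega^aG^{-1}F|_R\le K(R/h)^{2m}|\omega^aF|_R^* .$$

*In particular, for small $\lambda$, $\|G^{-1}F\|_{\sup}$ is at most $K\|F\|_{\sup}$ for a bounded function $F$, and at most $Kh^{-d}$ times the total variation for a measure $F$.*

**Proof.** Let $g=G^{-1}F$ and $\sigma=(h/R)^{2m}$. By Lemma A1.1,

$$F(\omega^{2a}g)=G(g,\omega^{2a}g)\ge c_1\sigma R^d|\omega^ag|_R^2+(c-K_1\sigma)\|\omega^ag\|^2 .$$

The last term is nonnegative if $L$ is large. The left side is at most $R^d|\omega^aF|_R^*\,|\omega^ag|_R$. This proves the inequality. For the final statement take $R=Lh$ and evaluate at $x$. ∎

## A2. Fluctuations and the Linearized Estimators

**Lemma A2.1.** *For $\lambda_1\le\lambda_0$, $x\in\bar{\mathcal X}$, $0<R\le1$ and $t>0$,*

$$P\{\xi(x,R)>t\}\le K\exp\{-cnR^d\min(t,t^2)\}.$$

**Proof.** We use the Bernstein inequality of Pinelis and Sakhanenko [17]. If $\eta_i$ are independent centered elements of a separable Hilbert space, and $\sum E\|\eta_i\|^k\le\frac12k!\,s^2\gamma^{k-2}$ for all $k\ge2$, then

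$$P\Big\{\Big\|\sum\eta_i\Big\|>t\Big\}\le2\exp\{-t^2/(2s^2+2\gamma t)\}.$$

Let $g(z,x)$ be nonrandom with $|g|\le KB$, and put $\omega=\omega_{x,R}$. The measure $\omega g(Z,\cdot)\mu_Z$ has dual norm at most $KR^{-d}\int\omega B\,d\mu_Z$. By Jensen's inequality and Assumption C, the $k$-th moment of this norm is at most

$$K^kR^{-dk}\int\omega B^kdQ\le k!\,K^kR^{-d(k-1)}.$$

Centering changes only $K$. The asserted tail bound therefore holds for the dual norm of $v\mapsto\int\omega gv\,d(Q_n-Q)$. Equivalently, up to constants, the $L_k(P)$ norm of this variable is at most

$$K\{(k/nR^d)^{1/2}+k/nR^d\}\qquad\text{for all }k\ge1. \tag{A2.1}$$

By the implicit function theorem, $\theta_\lambda$ is continuously differentiable in $\lambda$, and

$$\lambda\,\partial_\lambda\theta_\lambda=G^{-1}\bar\psi(\cdot,\theta_\lambda).$$

This function is bounded by Lemma A1.3. So both $\Delta_\lambda$ and $\lambda\partial_\lambda\Delta_\lambda$ are of the form just treated. Since

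$$\xi(x,R)\le|\omega\Delta_{\lambda_1}|_R^*+\int_{\mathcal I}|\omega\lambda\partial_\lambda\Delta_\lambda|_R^*\,\frac{d\lambda}{\lambda},$$

Minkowski's inequality shows that $\xi(x,R)$ satisfies (A2.1). The tail bound follows. ∎

**Theorem A2.2.** *Let $0\le b<2-d/2m$ and $\lambda\le\lambda_0$. For every value of $N$,*

$$E\|\bar u\|_b^2\le K\lambda^{-b}/N,\qquad \operatorname{Var}\|\bar u\|_b^2\le K(n^{-1}+h^d)(\lambda^{-b}/N)^2 .$$

*In models (a)–(c), $E\|\bar u\|_b^2\ge c\lambda^{-b}/N$ for small $\lambda$. Consequently, in these models $\|\bar u\|_b^2\asymp\lambda^{-b}/N$ with probability tending to one as $n\to\infty$ and $\lambda\to0$.*

**Proof.** Put $\mathcal M=(I+W)^{b/2}G^{-1}$. By Lemma A1.2 and (A1.3), $\mathcal M$ has norm at most $K\lambda^{-b/2}$ on $L_2$. It maps a measure of unit total variation to a function of $L_2$ norm at most $K\lambda^{-b/2}h^{-d/2}$.

We can write $(I+W)^{b/2}\bar u=\sum\eta_i$, where $\eta_i$ is the centered version of $-n^{-1}\mathcal M(\psi_\lambda(Z_i,\cdot)\mu_{Z_i})$. For $k=2,4$,

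$$E\|\eta_i\|^k\le K(n^{-2}\lambda^{-b}h^{-d})^{k/2}.$$

This proves the first bound.

Define $\Sigma$ by $\langle\Sigma v,v\rangle=\operatorname{Var}\int\psi_\lambda'v\,d\mu_Z$. Assumption C gives $\Sigma\le KI$. The covariance operator of $\sum\eta_i$ is $\mathcal C=n^{-1}\mathcal M\Sigma\mathcal M^*$, which has norm at most $K\lambda^{-b}/n$ and trace $E\|\bar u\|_b^2$. Expanding the square,

$$\operatorname{Var}\Big\|\sum\eta_i\Big\|^2\le nE\|\eta_1\|^4+2\operatorname{tr}\mathcal C^2 ,$$

and the second bound follows.

In each of the three models, $\Sigma\ge cI-\Gamma$ for some $\Gamma\ge0$ with $\operatorname{tr}\Gamma\le K$. In model (c) we may take $\Gamma=0$. In models (a) and (b), the variance of $Yv(X)$ is $\int v^2d\bar P-(\int v\,d\bar P)^2$, and the rest of the score is a bounded random function, whose covariance operator has bounded trace. The claim then follows from $\operatorname{Var}(A_1+A_2)\ge\frac12\operatorname{Var}A_1-\operatorname{Var}A_2$. Hence, with $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm,

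$$n\operatorname{tr}\mathcal C\ge c\|\mathcal M\|_{HS}^2-K\lambda^{-b}.$$

The operator $G\Lambda^{-1}=I+(U-I)\Lambda^{-1}$ is uniformly bounded. The eigenvalues $\gamma_j$ of $W$ satisfy $1+\gamma_j\asymp j^{2m/d}$, by the min-max principle and Assumptions A and B (compare [4, Lemma A1.1]). Therefore

$$\|\mathcal M\|_{HS}^2\ge c\sum_j(1+\gamma_j)^b(1+\lambda\gamma_j)^{-2}\ge c\lambda^{-b}h^{-d}.$$

This proves the lower bound. The last statement follows from Chebyshev's inequality. ∎
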